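# Exact Thresholds for Adversarial Examples with Small Hamming Distance in Gaussian Hyperplane Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamir, Safran, Ronen and Dunkelman predicted in 2019 that when $\mathbb R^n$ is partitioned by $m$ random hyperplanes, changing $k$ coordinates should suffice for a targeted attack once $n$ exceeds about $2^{m/k}/m^{1-1/k}$. The prediction rests on an unproved independence assumption, and their own experiment reached 35% of the cells where that assumption gives 70%. In this paper we determine how far the prediction can be improved when the hyperplanes are Gaussian, $k\ge2$ is fixed and $m\to\infty$.

For a worst-case input and a random target cell it has the right order, but the expected number of attacks must be multiplied by a constant $\kappa_k<1$ defined by mutual information inequalities. Our limit law evaluates to 34.4% at the parameters of the experiment. For a Gaussian input and a random target, the dimension can be lowered by a factor of order $m^{1/(2k)}$ and no more, and we find the limiting success probability of the best attack. To reach every cell from every input, the dimension must be raised by a factor of order $m^{1/k}$. We locate this last threshold with its leading constant, and show that no other weight matrix with i.i.d. columns lowers its order.

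## 1 Introduction

Since Szegedy et al. [13] showed that small changes to an input can mislead a trained network, much work has gone into explaining why such changes exist. Shamir, Safran, Ronen and Dunkelman [12] proposed a geometric explanation for targeted attacks in the $L_0$ (Hamming) metric, where the attacker picks the new class and may change a few coordinates by any amount. Their basic model partitions $\mathbb R^n$ into cells by the signs of $Mx+b$, where $M$ is an $m\times n$ matrix. They showed that a cell can be reached from every input by changing $k$ coordinates if some combination of $k$ columns of $M$ has the sign vector of that cell. Our goal is to find out exactly when such attacks exist, and when no attack exists at all.

The span of $k$ generic columns meets a fraction $p$ of the orthants of $\mathbb R^m$. The expected number of $k$-sets of columns which reach a random cell is thus $\lambda$, where

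$$p=2^{1-m}\sum_{d=0}^{k-1}\binom{m-1}{d},\qquad \lambda=\binom nk p .$$

If different sets behaved independently, a fraction $1-e^{-\lambda}$ of the cells would be reached. Setting $\lambda\approx1$ gives the prediction $n\approx2^{m/k}/m^{1-1/k}$. It is proved in [12] for $k=1$, and left as a heuristic for $k\ge2$.

The independence assumption is false even in the limit. If a combination of $k$ Gaussian columns has $m$ prescribed signs, then any $j$ of these columns are biased towards those signs. The bias depends on the coefficients of the combination, and it has exponentially small probability. The matrix offers only about $2^{jm/k}$ sets of $j$ columns, so some coefficient vectors require columns which a typical matrix does not contain. These vectors contribute to $\lambda$ but produce no attacks. The remaining ones occupy a fraction $\kappa_k$ of the unit sphere, with $\kappa_2\approx0.355$.

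Throughout the paper $k\ge2$ is fixed and $m\to\infty$, so the critical dimensions are exponential in $m$. The entries of $M$ are independent standard Gaussians, except in Section 3.2. As in [12], the changes may be arbitrarily large. We study the hyperplane model and make no claims about deep networks. Under these assumptions there are three different thresholds, shown below with $Z$ a standard normal variable, $\Phi$ and $\varphi$ its distribution function and density, and $\gamma_k$ an explicit constant.

| Input | Target cell | Order of the critical $n$ | Result |
|---|---|---|---|
| Gaussian (with $\lVert b\rVert=o(\sqrt n)$) | random | $2^{m/k}/m^{1-1/(2k)}$ | If $\lambda\sqrt m\to\alpha$, the success probability tends to $1-\mathbb E\,e^{-\kappa_k\gamma_k\alpha\,\Phi(Z)/\varphi(Z)}$ (Theorem 4) |
| every | random | $2^{m/k}/m^{1-1/k}$ | If $\lambda\to\alpha$, the reachable fraction tends to $1-e^{-\kappa_k\alpha}$ (Theorem 1) |
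| every | every | $2^{m/k}/m^{1-2/k}$ | Sharp threshold at $\kappa_k\lambda=m\ln2$ (Theorem 2) |

Each row concerns the true Hamming distance, so its lower bound applies to every attack.

For a concrete example, take twenty hyperplanes in $\mathbb R^{250}$ and $k=2$. Independence predicts that 69.5% of the cells can be reached from every input, whereas the experiment in [12] found about 35%. The formula in the second row gives 34.4%. The formula in the third row puts the dimension needed for all the cells near 1430.

### 1.1 Related Work

The closest work is Section 2 of [12]. The number of orthants met by a subspace is classical, and we use it in the form given by Cover [5] and Wendel [14].

Reading the rows of $M$ as data points turns our question into one about fitting labels with a $k$-sparse linear classifier. Mixon and Peterson [10] combine the orthant count with a union bound in this setting. Abramovich and Grinshtein [1] bound the VC dimension of these classifiers between $k\log_2(2n/k)$ and $2k\log_2(en/k)$, which concerns the best matrix rather than a random one. Bouten et al. [4] study diluted perceptrons by the replica method, with $k$, $m$ and $n$ proportional. Niles-Weed and Zadik [11] prove a sharp transition for recovering a planted sparse perceptron. Häberle and Bölcskei [8] extend Cover's count to sparse data. We know of no earlier limit law or sharp threshold for fixed $k\ge2$ in the model of [12]. The theorems on random ReLU networks in [3, 6] concern Euclidean perturbations.

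Several of our ideas are borrowed. Inequalities comparing the information in each subset of variables with its rate appear in the covering lemmas of network information theory [7]. Discarding rare configurations before applying Janson's inequality is standard in probabilistic combinatorics [2]. Counting cells by their lowest vertices is classical. Our contribution is to obtain exact constants by combining these ideas with the rotation invariance of the coefficient vector, and to decouple different target cells in Section 3.

## 2 Targeted Adversarial Examples in Gaussian Partitions of $\mathbb R^n$

We write $\log$ for the binary logarithm and $H$ for the binary entropy. Implicit constants may depend on $k$ and on other fixed parameters. "With high probability" means with probability $1-o(1)$.

### 2.1 Covering Orthants

For $S\in\{\pm1\}^m$, let $C_S$ be the cell on which $Mx+b$ has sign vector $S$. A set of columns *covers* $S$ if one of its linear combinations has sign vector $S$. We call $S$ *$k$-covered* if some $k$ columns of $M$ cover it.

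Any $k$ vectors cover at most $2^mp$ sign vectors, with equality if all their $k\times k$ minors are nonzero [5, 14]. By symmetry, $k$ Gaussian columns cover a given $S$ with probability exactly $p$.

The *Hamming diameter* of the partition is the least $k$ such that every input is within Hamming distance $k$ of each of the $2^m$ cells. It is infinite if some cell is empty. For Gaussian $M$ with $n\ge m$, almost surely no cell is empty.

The sufficient condition of [12] is also necessary when the input is the worst possible one.

**Lemma 1.** *If $S$ is $k$-covered, every input is within Hamming distance $k$ of $C_S$. Otherwise no point of $C_{-S}$ is within distance $k$ of $C_S$. In particular, the Hamming diameter is at most $k$ if and only if every sign vector is $k$-covered.*

*Proof.* If $Md$ has sign vector $S$, then $x+cd\in C_S$ for all large $c$. This is Theorem 1 of [12]. If $x\in C_{-S}$ and $y\in C_S$, then $M(y-x)$ has sign vector $S$. ∎

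### 2.2 The Attainable Directions

Let $w\in\mathbb R^k$ be a unit vector and let $X\sim N(0,I_k)$. The letter $J$ always denotes a nonempty proper subset of $[k]$. The mutual information between $X_J$ and $\operatorname{sign}\langle w,X\rangle$ is $I(\|w_J\|^2)$ bits, where

$$I(\rho)=1-\mathbb E\,H\!\left(\Phi\!\left(\sqrt{\rho/(1-\rho)}\,Z\right)\right),\qquad I(1)=1 .$$

This function is continuous and strictly increasing on $[0,1]$. Let $\sigma$ be the uniform probability measure on the unit sphere, and define

$$D(w)=\max_J\left(I(\|w_J\|^2)-\frac{|J|}k\right),\qquad \kappa_k=\sigma(D<0).$$

**Lemma 2.** *We have $\sigma(D=0)=0$, and $D(w)\ge1/k$ whenever a coordinate of $w$ vanishes. Moreover $0<\kappa_k<1$ and $\kappa_k\le2(0.97)^k$.*

*Proof.* The first claim holds because $I$ is strictly increasing and $\|w_J\|^2$ has no atoms. If $w_j=0$, the choice $J=[k]\setminus\{j\}$ gives the second claim. Since $D$ is continuous, it also gives $\kappa_k<1$.

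For positivity, take $w=(1,\dots,1)/\sqrt k$ and $Y=\operatorname{sign}\langle w,X\rangle$, and write $\mathrm{MI}$ for mutual information. By the chain rule and the independence of the $X_j$,

$$I(j/k)-I((j-1)/k)=\mathrm{MI}(X_j;\,Y,X_1,\dots,X_{j-1}).$$

By symmetry these increments are nondecreasing in $j$. The second exceeds the first by $\mathrm{MI}(X_1;X_2\mid Y)$, which is positive because the conditional covariance is $-2/(\pi k)$. The sequence $I(j/k)$ is therefore convex and not linear, and it runs from 0 to 1. Hence $I(j/k)<j/k$ for $0<j<k$. Thus $D<0$ on a neighborhood of $w$.

Finally, for any unit $w$, conditioning on $\langle w,X\rangle>0$ gives $X_j$ the mean $\sqrt{2/\pi}\,w_j$. A law with mean $a$ has relative entropy at least $a^2/2$ nats from $N(0,1)$. Hence $I(w_j^2)\ge w_j^2/(\pi\ln2)$, and $D(w)<0$ forces $w_j^2<2.18/k$ for all $j$. Write $w=X/\|X\|$. Then either $\|X\|^2>2k$, which has probability at most $(2/e)^{k/2}$, or $X_j^2<4.36$ for all $j$, which has probability at most $0.97^k$. ∎

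### 2.3 Our Basic Estimate

It is easier to work with a list $\Pi$ of i.i.d. columns whose length is Poisson with mean $\nu$. A *family* $\mathcal F$ is a measurable set of $k$-tuples of columns which is closed under reordering. We say that $\Pi$ *avoids* $\mathcal F$ if no $k$ of its columns form a member. For a tuple $G$ of $k$ independent columns, put

$$\mu=\frac{\nu^k}{k!}\Pr(G\in\mathcal F),\qquad \Delta=\sum_{j=1}^{k-1}\nu^{2k-j}\,\mathbb E\left[\Pr(G\in\mathcal F\mid\text{its first }j\text{ columns})^2\right].$$

The following is the Poisson form of the inequalities of Harris and Janson.

**Lemma 3.** *For any column distribution, the events of avoiding two families are nonnegatively correlated, and*

$$e^{-\mu}\le\Pr(\Pi\text{ avoids }\mathcal F)\le e^{-\mu+\Delta}.$$

*Proof.* Draw a pool of $N$ columns and keep each with probability $\nu/N$. Condition on the pool, and let $A_1,A_2,\dots$ be the events that the various members of $\mathcal F$ in it are kept.

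Harris's inequality says that decreasing events in a product space are nonnegatively correlated. It gives the correlation claim, and bounds the probability that no $A_i$ occurs from below by $\prod_i(1-\Pr A_i)$. Janson's inequality bounds the same probability from above by $\exp(-\sum_i\Pr A_i+\frac12\sum\Pr(A_i\cap A_j))$, where the last sum is over ordered pairs of distinct members which share a column. Both inequalities are in [2].

Now let $N\to\infty$ and use the law of large numbers for U-statistics [9]. The first sum tends to $\mu$, the second tends to a limit which is at most $\Delta$, and the conditional avoidance probabilities tend to those of $\Pi$. ∎

The events in our theorems are monotone in the set of columns. For $\nu=(1\pm1/m)n$, the list $\Pi$ is respectively longer or shorter than $n$, except with probability $e^{-\Omega(n/m^2)}$. We will always have $n=2^{m/k+o(m)}$. This error is then doubly exponentially small, and $\nu^kp/k!\sim\lambda$. We can therefore pass freely between $M$ and $\Pi$.

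We now return to Gaussian columns. Give each column an extra independent Gaussian entry in row 0, which is not part of $M$ and is needed only in Section 4. A $k$-tuple of columns is then a *block* $G$ with rows $G_0,G_1,\dots,G_m\in\mathbb R^k$. Our attacks will be described by vertices of polyhedra, and the following definitions record the properties of vertices that we need.

A *candidate* consists of a set $T\subset[m]$ with $|T|\le k$ and a rule which inspects only the rows in $T\cup\{0\}$. The rule either abstains, or outputs a unit vector $w$ and thresholds $\theta_i$ with $|\theta_i|\le m^{-1/4}$. The candidate *succeeds* if it does not abstain and

$$\langle w,G_i\rangle>\theta_i\qquad\text{for all }i\in[m]\setminus T .$$

Given the inspected rows and success, the other rows are independent. Row $i$ has the law $P_{w,\theta_i}$ of $X$ conditioned on $\langle w,X\rangle>\theta_i$.

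A family $\mathcal F$ is *certified* if it is invariant under $G\mapsto GO$ for every orthogonal $k\times k$ matrix $O$, and there is a list of at most $2m^k$ candidates with two properties:

1. Their success probabilities sum to at most $2^k\Pr(G\in\mathcal F)$.
2. Each $G\in\mathcal F$ has a designated *witness* $(T,w,\theta)$, which is the output of a candidate that succeeds on $G$. The witness of $GO$ is $(T,O^\top w,\theta)$.

By the second property, conditional on $G\in\mathcal F$, the direction $w$ of the witness has law $\sigma$.

**Lemma 4.** *Consider a sequence of certified families with $\nu=2^{m/k+o(m)}$ and $\mu=O(m)$.*

*(a) For each fixed $\epsilon\in(0,1)$, with high probability $\Pi$ contains no member whose witness has $D(w)\ge\epsilon$.*

*(b) $\ln\Pr(\Pi\text{ avoids }\mathcal F)=-\kappa_k\mu+o(1+\mu)$.*

*Proof.* Define

$$L_{J,w,\theta}(x_J)=2\Pr(\langle w,X\rangle>\theta\mid X_J=x_J)\in[0,2].$$

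Under $P_{w,\theta}$, the density of $X_J$ relative to the Gaussian law is $L_{J,w,\theta}/(2\Phi(-\theta))$. When $\theta=0$, the Gaussian expectations of $L$ and $L\log L$ are $1$ and $I(\|w_J\|^2)$.

*Part (a).* Let $v$ be a unit vector with $D(v)\ge\epsilon$, and let $J$ attain the maximum in $D(v)$. Put $\tau=\epsilon/4$ and

$$f=\log\big(\tau+(1-\tau)L_{J,v,0}\big).$$

This function is bounded, and $2^f$ has Gaussian expectation 1. By concavity of the logarithm, its mean under $P_{v,0}$ is at least $(1-\tau)I(\|v_J\|^2)\ge|J|/k+3\epsilon/4$.

The law $P_{w,\theta}$ is continuous in total variation. So the mean stays at least $|J|/k+\epsilon/2$ for $w$ near $v$ and $\theta$ near 0. Cover the compact set $\{D\ge\epsilon\}$ by finitely many such neighborhoods. This gives a finite list of tests $(J,f)$ which does not depend on $m$.

Call an ordered $|J|$-tuple of columns *exceptional* if, for one of these tests, the sum of $f$ over its rows $1,\dots,m$ exceeds $(|J|/k+\epsilon/4)m$. Markov's inequality applied to $2^{\sum f}$ bounds the expected number of such tuples in $\Pi$, for each test, by

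$$\nu^{|J|}\,2^{-(|J|/k+\epsilon/4)m}=2^{-\epsilon m/4+o(m)}.$$

With high probability there are none.

Now condition on the inspected rows of a candidate with $D(w)\ge\epsilon$, and on its success. Choose a test whose neighborhood contains $w$. The rows in $T$ contribute $O(1)$ to its sum. By Hoeffding's inequality, the columns in $J$ are exceptional with probability $1-e^{-\Omega(m)}$. By property 1, the expected number of members in $\Pi$ with $D(w)\ge\epsilon$ and no exceptional subtuple is at most $2^k\mu e^{-\Omega(m)}=o(1)$. This proves (a).

*Part (b), lower bound.* Split $\mathcal F$ according to whether $D(w)<\epsilon$. Part (a) and Lemma 3 give

$$\Pr(\Pi\text{ avoids }\mathcal F)\ge(1-o(1))\exp\big(-\sigma(D<\epsilon)\,\mu\big).\tag{1}$$

*Part (b), upper bound.* Call the output of a candidate *light* if $D(w)\le-\epsilon$ and, for every $J$,

$$\sum_{i\in[m]\setminus T}\log L_{J,w,\theta_i}\big((G_i)_J\big)\le\left(\frac{|J|}k-\frac\epsilon2\right)m.\tag{2}$$

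Let $\mathcal F'$ consist of the members of $\mathcal F$ whose witness is light. It is closed under reordering of the columns.

On the compact set $\{D\le-\epsilon\}$, all coordinates of $w$ are bounded away from zero, by Lemma 2. Under $P_{w,\theta_i}$, a summand in (2) thus has mean $I(\|w_J\|^2)+o(1)$, uniformly. Its variance is bounded, because $u\log^2u$ is bounded on $[0,2]$. By Chebyshev's inequality, a successful candidate with $D(w)\le-\epsilon$ is light with conditional probability $1-O(1/m)$. Properties 1 and 2 give

$$\Pr(G\in\mathcal F')=\big(\sigma(D\le-\epsilon)-o(1)\big)\Pr(G\in\mathcal F).$$

To bound $\Delta$, fix the columns in $J$ arbitrarily and fix a candidate. Reveal the inspected rows of the other columns. This determines the output, and also the left side of (2) for this $J$. If (2) holds, the conditional probability of success is

$$\prod_{i\in[m]\setminus T}\tfrac12L_{J,w,\theta_i}\big((G_i)_J\big)\le2^k\,2^{-(1-|J|/k+\epsilon/2)m}.$$

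Summing over at most $2m^k$ candidates, we get

$$\nu^{k-|J|}\Pr(G\in\mathcal F'\mid\text{the columns in }J)\le2^{-\epsilon m/2+o(m)}.$$

The quantity $\Delta$ for $\mathcal F'$ is therefore at most $O(\mu)\,2^{-\epsilon m/2+o(m)}=o(1)$. Lemma 3 gives

$$\Pr(\Pi\text{ avoids }\mathcal F)\le\exp\big(-(\sigma(D\le-\epsilon)-o(1))\mu+o(1)\big).\tag{3}$$

As $\epsilon\to0$, the measures in (1) and (3) both tend to $\kappa_k$, by Lemma 2. ∎

### 2.4 Worst-Case Inputs and Random Targets

**Lemma 5.** *Up to a null set, the blocks which cover the all-plus sign vector form a certified family.*

*Proof.* Restrict to blocks whose $k\times k$ minors are all nonzero, which is a rotation-invariant condition. For each $T$ of size $k-1$, take two candidates. They output the two unit vectors orthogonal to the rows in $T$, with all thresholds zero. Each succeeds with probability $2^{-(m-k+1)}$, whatever the inspected rows are. The success probabilities sum to $2^{k-m}\binom m{k-1}\le2^kp$.

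If $G$ covers the all-plus vector, the cone $\{w:\langle w,G_i\rangle\ge0\text{ for all }i\in[m]\}$ is pointed and has nonempty interior. On each extreme ray exactly $k-1$ of the constraints are tight. As witness, take the ray whose tight set $T$ is lexicographically first. A rotation preserves the tight sets and rotates the rays. ∎

Changing the signs of the rows gives the same statement for any $S$.

**Theorem 1.** *Let $k\ge2$ be fixed, let $M$ be Gaussian, and suppose that $\lambda\to\alpha\in(0,\infty)$. For any $b$, the fraction of cells which are within Hamming distance $k$ of every input converges in probability to*

$$1-e^{-\kappa_k\alpha}.$$

*Proof.* By Lemma 1, this is the fraction $F$ of $k$-covered sign vectors. Lemmas 4 and 5 give $\mathbb EF\to1-e^{-\kappa_k\alpha}$. Replacing one column changes $F$ by at most $\binom{n-1}{k-1}p=k\lambda/n$. The Efron–Stein inequality therefore gives

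$$\operatorname{Var}F\le(k\lambda)^2/n,\tag{4}$$

which tends to zero. ∎

## 3 Attacks between All Pairs of Cells

### 3.1 The Sharp Threshold

If the $2^m$ cells behaved independently, the last one would become reachable when $2^me^{-\kappa_k\lambda}\approx1$. The obstacle to a proof is that Lemma 4 determines this small probability only up to a factor $e^{o(m)}$, which is too coarse for a second moment argument. We avoid computing it more precisely by showing that well separated targets use disjoint parts of the space of columns.

**Lemma 6.** *Fix $\delta>0$, and let $\nu=2^{m/k+o(m)}$ with $\nu^kp=O(m)$. Let $U_S$ be the event that no $k$ columns of $\Pi$ cover $S$. Uniformly over $S,S'$ which agree in at least $\delta m$ places and differ in at least $\delta m$ places,*

$$\Pr(U_S\cap U_{S'})\le(1+o(1))\Pr(U_S)\Pr(U_{S'}).$$

*Proof.* Consider the disjoint sets of columns

$$R=\{g:|\langle g,S\rangle|>|\langle g,S'\rangle|\},\qquad R'=\{g:|\langle g,S'\rangle|>|\langle g,S\rangle|\}.$$

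We claim that with high probability, every block in $\Pi$ which covers $S$ has all its columns in $R$.

We may assume that $S$ is all-plus. Split the rows into two groups according to the sign of $S'$. A column lies in $R$ exactly when its sums over the two groups have the same nonzero sign.

By Lemma 4(a), we need only consider witnesses with $D(w)<1/(2k)$. By Lemma 2 and compactness, their coordinates satisfy $|w_j|\ge c$ for a constant $c>0$. Condition on the success of a candidate with such a direction. Outside $T$, the entries of column $j$ are i.i.d., with mean $\sqrt{2/\pi}\,w_j$ and density at most $2\varphi$. Each group contains at least $\delta m-k$ of them. By a Chernoff bound, both of their group sums have the sign of $w_j$ and absolute value at least $c\delta m/2$, except with probability $e^{-\Omega(m)}$.

Success is independent of the rows in $T$, and the probability that these rows contain an entry of absolute value above $\sqrt m$ is $e^{-\Omega(m)}$. Smaller entries cannot change the signs of the sums. The expected number of offending blocks with $D(w)<1/(2k)$ is thus $O(m)e^{-\Omega(m)}$, which proves the claim.

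Let $V$ be the event that no block with all its columns in $R$ covers $S$. Define $V'$ from $R'$ and $S'$ in the same way. Split the blocks which cover $S$ according to whether they lie in $R$. The claim and the correlation inequality of Lemma 3 give

$$\Pr(U_S)\ge(1-o(1))\Pr(V),$$

and likewise for $S'$. Since $\Pi$ is a Poisson process and $R,R'$ are disjoint, $V$ and $V'$ are independent. Hence

$$\Pr(U_S\cap U_{S'})\le\Pr(V)\Pr(V')\le(1+o(1))\Pr(U_S)\Pr(U_{S'}).\qquad∎$$

**Theorem 2.** *Fix $k\ge2$ and $\epsilon\in(0,1)$, and let $M$ be Gaussian. With high probability, for every $b$, the Hamming diameter is*

- *at most $k$, if $\kappa_k\lambda\ge(1+\epsilon)m\ln2$;*
- *greater than $k$, if $\kappa_k\lambda\le(1-\epsilon)m\ln2$.*

*Proof.* By monotonicity in $n$, we may assume that $\kappa_k\lambda\sim(1\pm\epsilon)m\ln2$, and we work with $\Pi$. By Lemmas 4 and 5, every $U_S$ has the same probability

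$$u=2^{-(1\pm\epsilon+o(1))m}.$$

In the first case $2^mu\to0$, and a union bound and Lemma 1 finish the proof.

In the second case choose $\delta\in(0,1/2)$ with $H(\delta)<\epsilon/2$. Pick sign vectors greedily, each time discarding all vectors within distance $\delta m$ of the chosen vector or of its negative. Each step discards at most $2\cdot2^{H(\delta)m}$ vectors. For large $m$ we obtain a set $\mathcal C$ of size at least $2^{(1-\epsilon/2)m}$, all of whose pairs satisfy the hypothesis of Lemma 6.

Let $Y$ count the $S\in\mathcal C$ for which $U_S$ occurs. Then $\mathbb EY=|\mathcal C|u\to\infty$, and Lemma 6 gives $\operatorname{Var}Y\le\mathbb EY+o((\mathbb EY)^2)$. Thus $Y>0$ with high probability, and Lemma 1 applies. ∎

When $n\ge m$, the second case produces two opposite cells such that no point of one is within distance $k$ of any point of the other.

### 3.2 Other Distributions

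The exact laws need an assumption on the distribution. For example, two $\pm1$ columns $g,h$ cover only $\pm g$ and $\pm h$, so a random sign matrix needs $n\ge2^{m-1}$ even for $k=2$. In the other direction, one may hope that a well chosen distribution reaches all the cells at the dimension predicted in [12]. We now show that this is impossible.

**Theorem 3.** *Fix $k\ge2$. Let the columns of $M$ be i.i.d. with any distribution on $\mathbb R^m$, which may depend on $m$. If $\lambda\le m/(4k)$, then with high probability the Hamming diameter exceeds $k$.*

*Proof.* By monotonicity assume that $\lambda\sim m/(4k)$. Let $p_S$ be the probability that $k$ independent columns cover $S$. The average of $p_S$ over $S$ is at most $p$. By Lemma 3 and Jensen's inequality, the fraction $1-F$ of sign vectors which are not $k$-covered satisfies

$$\mathbb E(1-F)\ge e^{-(1+o(1))\lambda}.$$

The bound (4) holds for any independent columns. Chebyshev's inequality then gives

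$$\Pr(F=1)\le\frac{(k\lambda)^2e^{(2+o(1))\lambda}}n=e^{(1/2-\ln2+o(1))m/k}\to0.\qquad∎$$

## 4 Attacks from a Typical Input

Covering is no longer necessary when the input is typical, because $Mx+b$ acts as an additional column which costs the attacker nothing. Counting alone suggests that this multiplies the number of attacks by a factor of order $m$. However, the attacker cannot choose this column. It is almost uncorrelated with a random target, so it can only be used with a relative weight of order $m^{-1/2}$. The true gain is of order $\sqrt m$, and it depends on the small correlation that remains.

Let $\chi_k$ be the length of a standard Gaussian vector in $\mathbb R^k$, and put $\gamma_k=\mathbb E\chi_k/(2k)$.

**Theorem 4.** *Let $k\ge2$ be fixed and suppose that $\lambda\sqrt m\to\alpha\in(0,\infty)$. Let $M$ be Gaussian, let $x\sim N(0,I_n)$, and let $S$ be uniform, all independent. Let $b$ be deterministic with $\|b\|=o(\sqrt n)$. The probability that $x$ is within Hamming distance $k$ of $C_S$ tends to*

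$$1-\mathbb E\exp\left(-\kappa_k\gamma_k\,\alpha\,\frac{\Phi(Z)}{\varphi(Z)}\right).$$

*Proof.* **Separating the input from the matrix.** Given $M$, the vector $(Mx+b)/\sqrt n$ has law $N(b/\sqrt n,\,MM^\top/n)$. We have

$$\mathbb E\|MM^\top/n-I_m\|_F^2=m(m+1)/n\to0 .$$

By Pinsker's inequality, replacing this vector by an independent standard Gaussian vector changes probabilities by $o(1)$. Now multiply row $i$ by $S_i$ and pass to $\Pi$. An attack is a block $G$ in $\Pi$ and a vector $d\in\mathbb R^k$ with

$$z_i+\langle G_i,d\rangle>0\qquad\text{for all }i\in[m],$$

where $z\sim N(0,I_m)$ is independent of $\Pi$. We condition on $z$.

**One vertex for each attacking block.** For $T\subset[m]$ of size $k$, let $d$ solve $z_i+\langle G_i,d\rangle=0$ for $i\in T$. Put $s=1/\|d\|$ and $w=sd$. Call $T$ *optimal* if

- $G_0$ is a positive combination of the rows in $T$, and
- $\langle w,G_i\rangle>-sz_i$ for all $i\in[m]\setminus T$.

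We restrict to blocks in general position, which form a rotation-invariant set of full measure. If $T$ is optimal, then $d$ is the unique minimizer of $\langle G_0,\cdot\rangle$ on the polyhedron defined by $z_i+\langle G_i,\cdot\rangle\ge0$ for $i\in[m]$. So at most one $T$ is optimal, and a small perturbation of $d$ is an attack.

Conversely, suppose that the block admits an attack. If the polyhedron is bounded, its minimizing vertex gives an optimal $T$. If it is unbounded, some $d\ne0$ has $\langle G_i,d\rangle\ge0$ for all $i\in[m]$. At most $k-1$ of these products vanish, and the corresponding rows are linearly independent, so $G$ covers the all-plus vector. Since $\lambda\to0$, with high probability no block in $\Pi$ does so. It remains to find the probability that some block has an optimal set.

**The law of $s$.** Let $A$ be the $k\times k$ matrix of the rows in $T$. For a unit vector $v$, rotation invariance shows that $1/\|A^{-1}v\|$ is distributed as the distance of one row of $A$ from the span of the others, that is, as $|Z|$. Hence $s$ has density

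$$\sqrt{2/\pi}\,\|z_T\|\,e^{-s^2\|z_T\|^2/2}.$$

Let $h(z_T,s)$ be the density of $s$ restricted to the event that $G_0$ is a positive combination of the rows in $T$. Then $0\le h\le\sqrt{2/\pi}\,\|z_T\|$. Define

$$q(s)=\binom mk^{-1}\sum_Th(z_T,s).$$

We briefly let $z$ be random again. Negating a pair $(z_i,G_i)$ with $i\in T$ preserves both the joint law and $d$. Exactly one of the $2^k$ choices of signs makes $G_0$ a positive combination. Therefore

$$\mathbb Eq(s)=2^{-k}\sqrt{2/\pi}\;\mathbb E\big[\chi_ke^{-s^2\chi_k^2/2}\big],$$

which tends to $q_*=2^{-k}\sqrt{2/\pi}\,\mathbb E\chi_k$ as $s\to0$. Also $q(s)$ is a U-statistic in the $z_i$, so its variance is at most $(k/m)\,\mathbb Eh^2=O(1/m)$, uniformly in $s$ [9].

Put $s_t=t\sqrt{\pi/(2m)}$ and $\zeta=m^{-1/2}\sum_iz_i$. The variable $\zeta$ is standard normal, and the following hold in probability:

$$\frac{\|z\|^2}m\to1,\qquad 0<|z_i|\le\ln m\ \text{ for all }i,\qquad\int_0^\infty e^{-t/2}\,|q(s_t)-q_*|\,dt\to0.\tag{5}$$

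By the extended continuous mapping theorem and bounded convergence, it suffices to treat a deterministic sequence of vectors $z$ which satisfies (5) and has $\zeta\to\zeta_0\in\mathbb R$. We must show that the probability of no attack tends to $\exp(-\kappa_k\gamma_k\alpha\,\Phi(\zeta_0)/\varphi(\zeta_0))$.

**The first moment.** Let $\psi_T(t)=\sum_{i\in[m]\setminus T}\ln(2\Phi(s_tz_i))$. Integrating out the rows outside $T$ gives

$$\Pr(T\text{ is optimal})=2^{k-m}\sqrt{\frac\pi{2m}}\int_0^\infty h(z_T,s_t)\,e^{\psi_T(t)}\,dt.\tag{6}$$

Near zero, $\ln(2\Phi(u))=\sqrt{2/\pi}\,u-u^2/\pi+O(|u|^3)$. By (5),

$$\psi_T(t)=t\zeta_0-t^2/2+o(1),$$

uniformly in $T$ and in bounded $t$. The function $\psi_T$ is concave and vanishes at zero. For large $m$ it therefore satisfies $\psi_T(t)\le-t$ for all $t\ge2|\zeta_0|+4$. Together these facts give

$$\sup_{T,\,t\ge0}\ e^{t/2}\left|e^{\psi_T(t)}-e^{t\zeta_0-t^2/2}\right|\to0 .$$

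Sum (6) over $T$, and use (5) and the identity $\int_0^\infty e^{t\zeta_0-t^2/2}dt=\Phi(\zeta_0)/\varphi(\zeta_0)$. Since $p\sim2^{1-m}\binom m{k-1}$, a block has an optimal set with probability

$$(1+o(1))\binom mk2^{-m}\,\frac{\mathbb E\chi_k}{\sqrt m}\,\frac{\Phi(\zeta_0)}{\varphi(\zeta_0)}=(1+o(1))\,p\sqrt m\,\gamma_k\frac{\Phi(\zeta_0)}{\varphi(\zeta_0)}.\tag{7}$$

The tail bound on $\psi_T$ shows that the range $s>m^{-1/3}$ contributes a fraction $o(1)$ of (7). With high probability, no block in $\Pi$ has an optimal set in that range.

**Applying the basic estimate.** Let $\mathcal F$ consist of the blocks with an optimal set for which $s\le m^{-1/3}$. For each $T$ take one candidate. It abstains unless $s\le m^{-1/3}$ and $G_0$ is a positive combination of the rows in $T$. Otherwise it outputs $w$ and $\theta_i=-sz_i$.

For large $m$ we have $|\theta_i|\le m^{-1/3}\ln m\le m^{-1/4}$. The success events are disjoint and their union is $\mathcal F$. Rotating a block rotates $w$ and preserves $T$ and $s$. Thus $\mathcal F$ is certified. By (7), $\mu\to\gamma_k\alpha\,\Phi(\zeta_0)/\varphi(\zeta_0)$, and Lemma 4(b) completes the proof. ∎

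The limit tends to 0 as $\alpha\to0$ and to 1 as $\alpha\to\infty$. The reduction to an independent $z$ makes the event monotone in $n$. So, whenever $n/m^2\to\infty$ and $\|b\|=o(\sqrt n)$, the best attack fails with high probability if $\lambda\sqrt m\to0$, and succeeds with high probability if $\lambda\sqrt m\to\infty$.

## 5 Comparison with the Experimental Results

For $k=2$, the condition $D(w)<0$ says that $1/a<|w_1/w_2|<a$, where $a>1$ is the solution of $\mathbb E\,H(\Phi(aZ))=1/2$. Hence

$$\kappa_2=\frac4\pi\arctan a-1 .$$

Numerical integration gives $a\approx1.802$ and $\kappa_2\approx0.355$. Near the threshold, the two changes in a covering attack thus differ in size by a factor of at most about 1.8.

The experiment in [12] used $m=20$ and $n=250$, for which $\lambda=\binom{250}2\cdot40/2^{20}\approx1.187$.

| Source | Fraction of covered orthants |
|---|---|
| Independence assumption, $1-e^{-\lambda}$ | 69.5% |
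| Formula of Theorem 1, $1-e^{-\kappa_2\lambda}$ | 34.4% |
| Experiment reported in [12] | about 35% |

The formula has no fitted parameter. However, our theorem is asymptotic and we have not bounded its error at $m=20$. The distribution used in the experiment is not specified in [12], and we ran no new experiments.

For $k=2$ we have $\lambda\sim n^2m/2^m$, so the threshold of Theorem 2 is

$$n\sim\sqrt{\ln2/\kappa_2}\;2^{m/2}\approx1.40\cdot2^{m/2},$$

which evaluates to about 1430 at $m=20$. For even $m$, diameter two is already achieved with $n=2^{m/2}$ by a block diagonal matrix whose two blocks list the sign vectors of length $m/2$ up to negation. This matches the lower bound of [1]. Asymptotically, a Gaussian matrix needs about 40% more columns than this simple construction.

## 6 Conclusions and Open Problems

We determined when $k$ coordinate changes suffice for targeted attacks on a Gaussian hyperplane arrangement, for every fixed $k\ge2$. The prediction of [12] has the right order for a worst-case input and a random target. It can be improved by a factor of order $m^{1/(2k)}$, and no more, for a Gaussian input. It is too small by a factor of order $m^{1/k}$ if all targets are required. The same constant $\kappa_k$ governs all three cases.

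Several questions remain open:

1. Our proofs keep $k$ fixed, and $\kappa_k$ decays at least exponentially in $k$. What replaces our limit laws when $n$ is polynomial in $m$?
2. Rotation invariance makes the direction of a witness uniform. What is the analogue of $\kappa_k$ for other symmetric densities, and which density maximizes it?
3. Theorem 2 gives the leading constant of the threshold. Does the dimension at which the last cell becomes reachable have a Gumbel limit law after centering and scaling?
4. An attack can be found by trying all $\binom nk$ sets of coordinates. Near the thresholds, can the bias of the participating columns be used to find one in time nearly linear in $n$?

## References

[1] F. Abramovich and V. Grinshtein. High-dimensional classification by sparse logistic regression. arXiv:1706.08344.

[2] N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

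[3] P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.

[4] M. Bouten, A. Engel, A. Komoda and R. Serneels. Quenched versus annealed dilution in neural networks. *Journal of Physics A* 23, 1990.

[5] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* EC-14, 1965.

[6] A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. arXiv:2010.14927.

[7] A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

[8] K. Häberle and H. Bölcskei. Function-counting theory for low-dimensional data structures. arXiv:2607.01010.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.

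[10] D. Mixon and J. Peterson. Learning Boolean functions with concentrated spectra. arXiv:1507.04319.

[11] J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422.

[12] A. Shamir, I. Safran, E. Ronen and O. Dunkelman. A simple explanation for the existence of adversarial examples with small Hamming distance. arXiv:1901.10861.

[13] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow and R. Fergus. Intriguing properties of neural networks. arXiv:1312.6199.

[14] J. Wendel. A problem in geometric probability. *Mathematica Scandinavica* 11, 1962.
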